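\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\col}{\operatorname{col}}

\title{Worst-Case Overestimation of Fixed-Basis Neural Interval Models
for Unknown Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes limits on the tightness of the neural models
used in adaptive interval observers. Such a model encloses an unknown
nonlinearity on a box between two linear combinations of \(p\) fixed
functions of the box. For polynomials of fixed degree \(k\geq2\) in
\(n\) variables and boxes containing the origin, every basis has
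worst-case overestimation factor at least
\(c_k(\sqrt n/\log(np))^{k-1}\), even when its constant weights are
chosen with full knowledge of the polynomial. Termwise interval
arithmetic uses \(O(n^k)\) basis functions and loses at most
\(C_kn^{(k-1)/2}\) on these boxes. Hence \(\exp(n^{o(1)})\) neurons
cannot improve its exponent, and a dimension-free factor requires
\(\exp(\Omega(\sqrt n))\) neurons. A lower bound of order
\(n^{1/4}/\log(2p\Lambda)\) remains when a readout bounded by one is
followed by a nondecreasing \(\Lambda\)-Lipschitz function. On
arbitrary boxes, no finite bounded measurable basis has a finite factor
when \(n\geq5\). An example transfers the first bound to every node of
a distributed observer whose neurons read only the arguments of the
nonlinearity and whose weights converge to a valid model.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An interval observer returns a box that is guaranteed to contain the
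state \cite{Gouze2000}. When the plant has an unknown nonlinearity
\(f\), the observer also needs lower and upper bounds on \(f\) over the
current box, and any excess in these bounds widens the state interval.
Adaptive neural interval observers learn the bounds online
\cite{Yi2022,Vu2026}. In the distributed design of Vu \emph{et al.},
each bound is a linear combination of basis functions of the interval
endpoints, and constant ideal weights are assumed to enclose \(f\) on
every box \cite[Assumption~3]{Vu2026}. Linearity in the weights is what
allows the adaptation law to be derived from a Lyapunov function. The
question studied here is how tight such a model can be when learning is
perfect and the basis is the best possible.

Overestimation is well understood for particular enclosure methods.
Termwise interval arithmetic \cite{Moore1966} can lose a factor of
order \(n^{(k-1)/2}\) for polynomials of degree \(k\) on the cube
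\cite{Littlewood1930,Bohnenblust1931}, and the McCormick relaxation of
bilinear functions has worst-case gap \(\Theta(\sqrt n)\)
\cite{Boland2017}. These gaps occur on a single box, where one constant
neuron is exact, so they do not limit other bases. Interval propagation
through neural networks admits universal approximation theorems
\cite{Baader2020,Wang2022}, as well as hardness and incompleteness
results \cite{Wang2022,Mirman2021}, but these concern one propagation
rule. Lower bounds for arbitrary fixed bases are known for pointwise
approximation \cite{SiegelXu}. They give no obstruction here, since
\(O(n^k)\) monomials represent every polynomial of degree \(k\)
exactly. These results therefore leave open whether a well-chosen basis
of moderate size can be much tighter than interval arithmetic.

This paper gives a negative answer for the worst case over polynomials
of fixed degree \(k\geq2\). \emph{First}, on boxes containing the
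origin, the best factor attainable with \(p\geq2\binom{n+k}{k}\) fixed
neurons is shown to be \(n^{(k-1)/2}\), up to a factor
\(O(\log^{k-1}(np))\). The lower bound requires no regularity of the
basis, no bound on the weights, and no complexity assumption.
\emph{Second}, two variations are treated. A nondecreasing
\(\Lambda\)-Lipschitz function applied to a readout bounded by one
still leaves a factor of order \(n^{1/4}/\log(2p\Lambda)\) for bilinear
\(f\). If all boxes are admitted and \(n\geq5\), no finite bounded
measurable basis attains any finite factor. \emph{Third}, a plant is
constructed on which the first lower bound appears in the interval
width at every node of the observer of \cite{Vu2026}, for every
communication graph. This requires continuous neurons that read only
the arguments of \(f\), and weights that converge to a valid model.

The main tools come from communication complexity. Razborov's bound for
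set disjointness \cite{Razborov2003} implies that uniform approximation
of all Boolean conjunctions needs \(\exp(\Omega(\sqrt n))\) fixed
features, and Klivans and Sherstov developed this connection for
learning \cite{Klivans2010}. The proof below uses Sherstov's
pattern-matrix estimate \cite{Sherstov2011} and a variant of
\v{S}palek's dual polynomial \cite{Spalek2008}, both proved here in the
form needed. The new step is to combine them with multilinear forms
whose ranges turn these tools into a multiplicative gap with the
optimal exponent.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{Interval Preliminaries}

Write \([n]:=\{1,\ldots,n\}\). Logarithms are to base two, and
\(\|\cdot\|\) is the Euclidean norm. For real \(a\), let
\(a^{\pm}:=\max\{\pm a,0\}\). Let \(\mathcal B\) be the family of
nonempty closed boxes in \([-1,1]^n\), and let \(\mathcal B_0\) consist
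of those containing the origin, which represents the operating point.
The exact range of a continuous \(f\) on \(X\in\mathcal B\) has length
\[
\osc(f,X):=\max_{X}f-\min_{X}f .
\]
For \(S\subseteq[n]\), define the \emph{coordinate box}
\[
X_S:=\{x\in[-1,1]^n:\ x_j=0\ \text{for all } j\notin S\}.
\]
The coordinates in \(S\) are called \emph{free}. Such a box describes a
node that knows some states and has only prior bounds on the others.

\subsection{Neural Interval Models}

The plant in \cite{Vu2026} is
\begin{equation}
\dot x=Ax+Bf(x,u)+Ed,\qquad y_i=C_ix,\quad i\in[N],
\label{eq:plant}
\end{equation}
where \(f\) is unknown and \(d\) has known time-varying bounds. Since
enclosures are componentwise, it suffices to consider one component of
\(f\) at a fixed input.

\begin{definition}[Neural interval model]
\label{def:model}
A \emph{basis of size \(p\)} is a bounded map
\(\phi:\mathcal B\to\R^p\). A pair \(\underline W,\bar W\in\R^p\) is
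\emph{valid} for \(f\) on a family of boxes if
\[
\underline W^\top\phi(X)\leq f(x)\leq\bar W^\top\phi(X)
\]
for every box \(X\) in the family and every \(x\in X\). Its
\emph{width} is \(g(X):=(\bar W-\underline W)^\top\phi(X)\).
\end{definition}

A valid pair satisfies \(g(X)\geq\osc(f,X)\). The model of
\cite[Assumption~3]{Vu2026}, with \(N_i\) neurons per bound, has this
form with \(p=2N_i+1\): one stacks the two basis vectors and adds a
constant neuron for the approximation margin. The basis is fixed before
\(f\), because the observer must evaluate it without knowing \(f\). The
weights may depend on \(f\) in any way.

For \(f=\sum_{|\alpha|\leq k}f_\alpha x^\alpha\), termwise interval
arithmetic gives the upper bound
\(\sum_\alpha(f_\alpha^+\max_Xx^\alpha-f_\alpha^-\min_Xx^\alpha)\) and
the analogous lower bound. It is therefore a neural interval model of
size \(2\binom{n+k}{k}\), with width
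\begin{equation}
g(X)=\sum_{\alpha\neq0}|f_\alpha|\osc(x^\alpha,X).
\label{eq:termwise}
\end{equation}

\subsection{Problem Statement}

\begin{definition}[Overestimation factor]
The number \(\gamma_k(n,p)\) is the infimum of those \(\gamma\) for
which some basis of size \(p\) has the following property. Every
polynomial \(f\) of degree at most \(k\) has a pair that is valid on
\(\mathcal B_0\) and satisfies \(g(X)\leq\gamma\osc(f,X)\) for all
\(X\in\mathcal B_0\).
\end{definition}

\begin{problem}
For fixed \(k\geq2\), determine the growth of \(\gamma_k(n,p)\) with
\(n\), and bound the number of neurons needed to improve on
\eqref{eq:termwise}.
\end{problem}

\begin{remark}
For a known quadratic \(f\), semidefinite relaxation encloses the range
on a box within an absolute constant factor in polynomial time
\cite{Nesterov1998,Ye1999}. The gap obtained below for \(k=2\) is thus
caused by the parameterization, and not by the computational difficulty
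of range evaluation.
\end{remark}

\section{Construction of the Hard Nonlinearities}
\label{sec:construction}

The construction produces two random coordinate boxes. The expected
range of \(f\) is large on one and small on the other, while every
combination of the basis functions has almost the same expectation on
both. A model that is valid on the first box must then be loose on the
second.

\subsection{Multilinear Forms With Cancellation}

The following lemma is a standard random-sign estimate of
Kahane--Salem--Zygmund type \cite{Kahane1985}.

\begin{lemma}
\label{lem:tensor}
For \(k\geq2\) and \(m\geq1\), there is a \(k\)-linear form
\(T(v^0,\ldots,v^{k-1})\) on \((\R^m)^k\), with all coefficients
\(\pm1\), having the following property. Let \(v^0\) range over
\([-1,1]^m\), and let \(v^l\), \(l\geq1\), range over a coordinate box
with \(w_l\) free coordinates. Then the range of \(T\) is \([-F,F]\),
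where
\begin{equation}
F\leq2\sqrt k\,m\sqrt{w_1\cdots w_{k-1}},
\label{eq:tensor}
\end{equation}
and \(F=m\) if \(w_1=\cdots=w_{k-1}=1\).
\end{lemma}

\begin{IEEEproof}
Choose the coefficients as independent uniform signs. For fixed
\(v^0,\ldots,v^{k-1}\in\{-1,0,1\}^m\), Hoeffding's inequality shows
that \(|T|>2\sqrt{km}\prod_l\|v^l\|\) has probability at most
\(2e^{-2km}\). Since \(2\cdot3^{km}e^{-2km}<1\), some choice of signs
avoids all these events. A multilinear form attains its maximum at
vertices, where \(\|v^0\|=\sqrt m\) and \(\|v^l\|=\sqrt{w_l}\). This
gives \eqref{eq:tensor}. The range is symmetric because \(T\) is odd in
\(v^0\). If every \(w_l=1\), fixing \(v^1,\ldots,v^{k-1}\) at vertices
leaves a linear form in \(v^0\) with \(m\) coefficients \(\pm1\), so
\(F=m\).
\end{IEEEproof}

\subsection{Moment-Matched Numbers of Free Coordinates}

The next lemma adapts the square-spaced nodes of \cite{Spalek2008}.
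Related moment-matched pairs are used in support-size estimation
\cite{WuYang2019}.

\begin{lemma}
\label{lem:moments}
Let \(\nu\geq2\) and \(L\geq21\) be integers. There are probability
distributions \(\pi_0,\pi_1\) on \(\{0,\ldots,\nu^2L\}\), with equal
moments up to order \(\nu\), such that
\begin{equation}
\pi_1(1)\geq\frac12,\qquad
\sum_w\pi_0(w)\sqrt w\leq\frac{24}{\sqrt L}.
\label{eq:moments}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let \(\mathcal Z:=\{0,1,2L\}\cup\{j^2L:j\in[\nu]\}\), which has
\(\nu+3\) elements. For \(w\in\mathcal Z\), put
\[
\lambda_w:=\prod_{v\in\mathcal Z\setminus\{w\}}(w-v)^{-1},
\qquad \eta_w:=\lambda_w/\lambda_1 .
\]
By Lagrange interpolation, \(\sum_w\eta_wq(w)=0\) for every polynomial
\(q\) of degree at most \(\nu+1\). The signs alternate along the
ordered nodes, so \(\eta_0<0\), while \(\eta_1=1\).

Directly, \(|\lambda_1|^{-1}\leq(2L-1)L^\nu(\nu!)^2\). For
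\(j\in[\nu]\),
\[
\prod_{i\in[\nu]\setminus\{j\}}|j^2-i^2|
=\frac{(\nu-j)!(\nu+j)!}{2j^2}\geq\frac{(\nu!)^2}{2j^2}.
\]
Using \(j^2L-1\geq j^2L/2\) and \(|j^2-2|\geq j^2/2\) gives
\[
|\lambda_{j^2L}|^{-1}\geq
j^2L\cdot\frac{j^2L}{2}\cdot\frac{j^2L}{2}\cdot
L^{\nu-1}\frac{(\nu!)^2}{2j^2}.
\]
Hence \(|\eta_{j^2L}|\leq16/(j^4L)\). For the remaining node,
\[
|\lambda_{2L}|^{-1}
=2L(2L-1)L^\nu(\nu!)^2\prod_{j=2}^{\nu}(1-2/j^2).
\]
For \(j\geq3\), one has \(1-2/j^2\geq\frac{(j-2)(j+1)}{(j-1)j}\), and
the product of these fractions telescopes to at least \(1/3\). The
factor for \(j=2\) is \(1/2\), so \(|\eta_{2L}|\leq3/L\). Summation
yields
\[
\sum_{w\geq2}|\eta_w|\leq\frac{21}{L}\leq1,\qquad
\sum_{w\geq2}|\eta_w|\sqrt w\leq\frac{24}{\sqrt L}.
\]
Thus \(Z:=\sum_w\eta_w^+=\sum_w\eta_w^-\) lies in \([1,2]\). The
distributions \(\pi_1:=\eta^+/Z\) and \(\pi_0:=\eta^-/Z\) have equal
moments up to order \(\nu\). Since \(\pi_0(1)=0\), they satisfy
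\eqref{eq:moments}.
\end{IEEEproof}

\subsection{Placement of the Active Variables}
\label{subsec:placement}

Matching moments is effective only against bases of low polynomial
degree. To treat every basis, the variables on which \(f\) depends are
placed at random among a larger set of coordinates.

Fix \(\nu,L\) as in Lemma~\ref{lem:moments} and an integer \(R\geq1\).
Let \(m:=\nu^2L\) and \(M:=mR\), and suppose \(4M\leq n\). Label \(4M\)
state coordinates by triples
\((j,a,b)\in[M]\times[2]\times\{\pm1\}\). For
\(s\in\{\pm1\}^{[M]\times[2]}\), let \(X(s)\) be the coordinate box in
which \((j,a,b)\) is free exactly when \(s_{ja}=b\), and all unlabeled
coordinates are free.

A \emph{placement} \(\tau=(a_j,b_j)_{j\in[M]}\) selects the coordinates
\((j,a_j,b_j)\). Group them, in the order of \(j\), into \(R\) blocks
\(x_\tau^1,\ldots,x_\tau^R\in\R^m\). The \(j\)th selected coordinate is
free in \(X(s)\) exactly when
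\[
z_j:=(1+b_js_{ja_j})/2
\]
equals one. Let \(w_l\) be the number of free coordinates in block
\(l\).

For \(i\in\{0,1\}\), define a distribution \(\mu_i\) on \(\{0,1\}^M\)
as follows. Independently in each block, draw the number of ones from
\(\pi_i\) and choose their positions uniformly. Let \(\E_s\) and
\(\E_\tau\) denote uniform averages. For a function \(g\) of the box,
set
\begin{align*}
\E_{\tau,i}\,g&:=\E_s\bigl[2^M\mu_i(z)\,g(X(s))\bigr],\\
\Delta_\tau(g)&:=\E_{\tau,1}\,g-\E_{\tau,0}\,g .
\end{align*}
Since \(z\) is uniform when \(s\) is uniform, \(\E_{\tau,i}\) is an
expectation under which \(w_1,\ldots,w_R\) are independent with law
\(\pi_i\). The following is the pattern-matrix estimate of
\cite{Sherstov2011}.

\begin{lemma}
\label{lem:placement}
Every real function \(g\) of the box satisfies
\begin{equation}
\E_\tau\Delta_\tau(g)^2\leq2^{1-\nu}\,\E_s\,g(X(s))^2 .
\label{eq:pattern}
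\end{equation}
Consequently, for every basis of size \(p\), there are numbers
\(D_\tau\geq0\) with \(\E_\tau D_\tau^2\leq2^{1-\nu}p\) such that
\begin{equation}
|\Delta_\tau(W^\top\phi)|\leq D_\tau\max_s|W^\top\phi(X(s))|
\label{eq:blind}
\end{equation}
for all \(\tau\) and all \(W\in\R^p\).
\end{lemma}

\begin{IEEEproof}
Within a block containing \(w\) ones, any \(t\leq\nu\) given positions
are all ones with probability \(\binom wt/\binom mt\). This is a
polynomial of degree \(t\) in \(w\). By Lemma~\ref{lem:moments} and
independence of the blocks, \(\mu_0\) and \(\mu_1\) give the same
expectation to every polynomial in \(z\) of degree at most \(\nu\).
Therefore, in the Fourier expansion
\[
2^M(\mu_1-\mu_0)(z)=\sum_{J\subseteq[M]}\psi_J\prod_{j\in J}(2z_j-1),
\]
one has \(\psi_J=0\) for \(|J|\leq\nu\). Also \(|\psi_J|\leq2\), since
\(\psi_J\) is a difference of two expectations of a sign.

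Let \(\hat g\) denote the Fourier coefficients of
\(s\mapsto g(X(s))\), and put \(J_a:=\{(j,a_j):j\in J\}\). Then
\[
\Delta_\tau(g)=\sum_J\psi_J\,\hat g(J_a)\prod_{j\in J}b_j .
\]
Averaging the square over the signs \(b_j\) gives
\(\sum_J\psi_J^2\hat g(J_a)^2\). A given subset of \([M]\times[2]\) can
equal \(J_a\) for at most one \(J\), and it then does so with
probability \(2^{-|J|}\) over the \(a_j\). Only \(|J|\geq\nu+1\)
contributes, so Parseval's identity gives \eqref{eq:pattern}.

Finally, let \(e_1,\ldots,e_q\), \(q\leq p\), be an orthonormal basis,
with respect to \(\E_s\), of the span of the functions
\(s\mapsto\phi_j(X(s))\). Set
\(D_\tau^2:=\sum_{j=1}^q\Delta_\tau(e_j)^2\). The bound on
\(\E_\tau D_\tau^2\) follows from \eqref{eq:pattern}, and
\eqref{eq:blind} follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Overestimation Analysis}
\label{sec:analysis}

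\subsection{Models Linear in the Weights}

The lower bound is stated with an additive term, so it also applies
when a constant safety margin is allowed.

\begin{theorem}
\label{thm:lower}
For every \(k\geq2\), there is \(c_k>0\) with the following property.
Let \(n\geq2\) and \(p\geq1\), and suppose that
\begin{equation}
\gamma:=c_k\left(\frac{\sqrt n}{\log(np)}\right)^{k-1}\geq1 .
\label{eq:gamma}
\end{equation}
For every basis of size \(p\), there are a multilinear polynomial \(f\)
of degree \(k\), with coefficients in \(\{0,\pm1\}\), and a list
\(\mathcal S\) of at most \(p+1\) subsets of \([n]\), such that no
\(W\in\R^p\) satisfies
\begin{equation}
\osc(f,X_S)\leq W^\top\phi(X_S)\leq\gamma\osc(f,X_S)+c_kn
\label{eq:sandwich}
\end{equation}
for all \(S\in\mathcal S\). In particular, the width of every pair
valid on these boxes violates the right inequality on at least one of
them.
\end{theorem}

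\begin{IEEEproof}
Choose
\[
\nu:=\lceil\log(pn^{2k})\rceil,\quad
L:=\Bigl\lfloor\frac{n}{4k\nu^2}\Bigr\rfloor,\quad R:=k-1 .
\]
Then \(2\leq\nu\leq3k\log(np)\). If \(c_k\) is small enough in terms of
\(k\), condition \eqref{eq:gamma} forces \(L\geq21\). It follows that
\(L\geq n/(8k\nu^2)\) and that \(m=\nu^2L\) lies in
\([n/(8k),n/(4k)]\). Put \(\beta:=2^{-k}m\). Decreasing \(c_k\) if
necessary gives
\begin{equation}
c_kn\leq\beta,\qquad
\gamma\leq\frac{2^{-k}}{4\sqrt k}
\Bigl(\frac{\sqrt L}{24}\Bigr)^{k-1}.
\label{eq:constants}
\end{equation}

By Lemma~\ref{lem:placement}, \(\E_\tau D_\tau^2\leq2n^{-2k}\).
Markov's inequality shows that all but a fraction \(2/n^2\) of the
placements satisfy
\begin{equation}
D_\tau<n^{1-k}.
\label{eq:good}
\end{equation}
Fix such a placement. Since \(4M+m\leq n\), one may choose a vector
\(v^0\) of \(m\) unlabeled state coordinates. With \(T\) from
Lemma~\ref{lem:tensor}, define
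\[
f(x):=T(v^0,x_\tau^1,\ldots,x_\tau^{k-1}).
\]

Suppose that \(g=W^\top\phi\) satisfies \eqref{eq:sandwich} for every
\(S\subseteq[n]\). Under \(\E_{\tau,1}\), all \(w_l\) equal one with
probability at least \(2^{1-k}\), and then \(\osc(f,X(s))=2m\). The
left inequality in \eqref{eq:sandwich} thus gives \(g(X(s))\geq0\) and
\[
\E_{\tau,1}\,g\geq4\beta .
\]
The right inequality, together with \eqref{eq:tensor} and
\eqref{eq:constants}, gives
\begin{equation}
g(X(s))\leq\beta+\beta\prod_{l=1}^{k-1}\frac{\sqrt{Lw_l}}{24}.
\label{eq:gupper}
\end{equation}
By independence and \eqref{eq:moments},
\(\E_{\tau,0}\,g\leq2\beta\). Hence \(\Delta_\tau(g)\geq2\beta\).

On the other hand, \(L,w_l\leq n\), so \eqref{eq:gupper} implies
\(0\leq g(X(s))\leq2\beta n^{k-1}\). Now \eqref{eq:blind} and
\eqref{eq:good} give \(\Delta_\tau(g)<2\beta\), a contradiction.

For each \(S\), the solutions \(W\) of \eqref{eq:sandwich} form a
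convex subset of \(\R^p\). These finitely many sets have empty
intersection. By Helly's theorem, at most \(p+1\) of them already have
empty intersection, which provides \(\mathcal S\).
\end{IEEEproof}

The exponent in Theorem~\ref{thm:lower} is optimal. The upper bound
below follows the classical argument of
\cite{Littlewood1930,Bohnenblust1931} and is included for completeness.

\begin{theorem}
\label{thm:twosided}
For every \(k\geq2\), there is \(C_k<\infty\) such that, for
\(n\geq2\) and \(p\geq2\binom{n+k}{k}\),
\begin{equation}
c_k\,\frac{n^{(k-1)/2}}{\log^{k-1}(np)}
\leq\gamma_k(n,p)\leq C_k\,n^{(k-1)/2}.
\label{eq:twosided}
\end{equation}
The lower bound holds for every \(p\geq1\), and termwise interval
arithmetic attains the upper bound.
\end{theorem}

\begin{IEEEproof}
The lower bound follows from Theorem~\ref{thm:lower} when
\eqref{eq:gamma} holds, and from \(\gamma_k(n,p)\geq1\) otherwise.

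For a \(j\)-linear form \(Q\) on \((\R^n)^j\), let \(|Q|_1\) be the sum
of the absolute values of its coefficients. Let \(|Q|_\infty\) be its
maximum on the product of cubes. We first show
\begin{equation}
|Q|_1\leq(3n)^{(j-1)/2}|Q|_\infty .
\label{eq:sidon}
\end{equation}
Equality holds for \(j=1\). For a uniform sign vector \(\epsilon\), the
Cauchy--Schwarz and Khinchin inequalities give
\(\sum_i|a_i|\leq\sqrt n\|a\|\leq\sqrt{3n}\,\E|\epsilon^\top a|\).
Applying this in the first index of \(Q\) yields
\(|Q|_1\leq\sqrt{3n}\,\E|Q(\epsilon,\cdot)|_1\). Since
\(|Q(\epsilon,\cdot)|_\infty\leq|Q|_\infty\), induction proves
\eqref{eq:sidon}.

Let \(X\in\mathcal B_0\) have center \(x^c\), and put
\(r_j:=\max_X|x_j|\) and \(\hat X:=[-r,r]\). Below, \(C\) denotes
constants depending only on \(k\). Since \(0\in X\), one has
\(\hat X\subseteq x^c+3(X-x^c)\). For \(x\in\hat X\), the polynomial
\(t\mapsto f(x^c+t(x-x^c))-f(x^c)\) is therefore bounded in absolute
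value by \(\osc(f,X)\) on \([-1/3,1/3]\). Equivalence of norms on
univariate polynomials of degree at most \(k\) gives
\(|f-f(x^c)|\leq C\osc(f,X)\) on \(\hat X\). The same equivalence,
applied to \(t\mapsto f(tx)-f(x^c)\) on \([-1,1]\), bounds each
homogeneous part \(f^{(j)}\), \(j\geq1\), by \(C\osc(f,X)\) on
\(\hat X\).

Let \(Q_j\) be the symmetric \(j\)-linear form associated with
\(x\mapsto f^{(j)}(r_1x_1,\ldots,r_nx_n)\). Then
\(|Q_j|_1=\sum_{|\alpha|=j}|f_\alpha|r^\alpha\), and polarization gives
\(|Q_j|_\infty\leq(j^j/j!)\max_{\hat X}|f^{(j)}|\). Since
\(\osc(x^\alpha,X)\leq2r^\alpha\), equations \eqref{eq:termwise} and
\eqref{eq:sidon} yield
\[
g(X)\leq2\sum_{j=1}^k|Q_j|_1\leq Cn^{(k-1)/2}\osc(f,X),
\]
as required.
\end{IEEEproof}

For fixed \(k\), Theorem~\ref{thm:twosided} gives
\(\gamma_k(n,p)=n^{(k-1)/2-o(1)}\) throughout the range
\(2\binom{n+k}{k}\leq p\leq\exp(n^{o(1)})\). Moreover,
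\(\gamma_k(n,p)\leq\Gamma\) requires
\[
\log(np)\geq(c_k/\Gamma)^{1/(k-1)}\sqrt n .
\]

\begin{remark}[Other models covered]
\label{rem:other}
A network whose output is a polynomial of degree at most \(q\) in \(p\)
fixed inputs lies in the span of a basis of size \((p+1)^q\).
Theorem~\ref{thm:lower} applies with this size even if all its layers
are trained.

The theorem also covers kernel models, apart from the bound on
\(|\mathcal S|\). Let \(\phi\) take values in a Hilbert space, with
\(\|\phi\|\leq1\), and restrict the weights by \(\|W\|^2\leq p\).
Applying \eqref{eq:pattern} to each coordinate gives a placement with
\(\|\Delta_\tau(\phi)\|^2\leq2^{1-\nu}\). Then
\(|\Delta_\tau(g)|\leq\sqrt2\,n^{-k}<2\beta\), and the same
contradiction follows.
\end{remark}

\begin{remark}[Boxes with nonempty interior]
Replace each side \(\{0\}\) of \(X_S\) by \([-\rho,\rho]\), where
\(0<\rho\leq1\). This increases \(\osc(f,X_S)\) by at most
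\(2\rho n^k\). Apply Theorem~\ref{thm:lower} to the basis evaluated on
the enlarged boxes. Its conclusion then holds on those boxes, with
additive term \(c_kn/2\), whenever \(4\gamma\rho n^k\leq c_kn\).
\end{remark}

\subsection{Monotone Output Nonlinearities}

The bound \eqref{eq:tensor} is the square root of a low-degree
polynomial, which suggests adding a nonlinearity at the output. A sum
of independent bilinear forms shows that a polynomial gap remains.

\begin{theorem}
\label{thm:output}
There is an absolute \(c>0\) with the following property. Let
\(\Lambda\geq1\), and suppose that
\(\gamma:=c\,n^{1/4}/\log(2p\Lambda)\geq1\). For every basis of size
\(p\), there is a bilinear \(f\), with coefficients in \(\{0,\pm1\}\),
such that the following holds. Let \(g=W^\top\phi\), and let
\(\sigma:\R\to\R\) be nondecreasing and \(\Lambda\)-Lipschitz. If
\(|g(X_S)|\leq1\) and \(\sigma(g(X_S))\geq\max_{X_S}f\) for all \(S\),
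then
\begin{equation}
\sigma(g(X_S))>\gamma\osc(f,X_S)+cn
\label{eq:output}
\end{equation}
for some \(S\). Both \(W\) and \(\sigma\) may depend on \(f\).
\end{theorem}

\begin{IEEEproof}
Choose
\[
\nu:=\lceil\log(32p\Lambda^2)\rceil,\qquad
L:=\bigl\lfloor\sqrt{n/5}/\nu^2\bigr\rfloor,
\]
and \(R:=m=\nu^2L\). Then \(\nu\leq6\log(2p\Lambda)\). For small enough
\(c\), the condition \(\gamma\geq1\) forces \(L\geq21\), and hence
\(n/20\leq m^2\leq n/5\). Decreasing \(c\) further ensures
\begin{equation}
300\gamma\nu m^{3/2}+cn\leq m^2/8 .
\label{eq:outconst}
\end{equation}
Lemma~\ref{lem:placement} provides a placement with
\(D_\tau\leq1/(4\Lambda)\). Choose disjoint vectors
\(v^1,\ldots,v^m\in\R^m\) of unlabeled coordinates, which is possible
because \(5m^2\leq n\). With \(T\) from Lemma~\ref{lem:tensor} for
\(k=2\), define
\[
f(x):=\sum_{l=1}^mT(v^l,x_\tau^l).
\]
The summands have disjoint variables, so their ranges add. Writing
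\(U_l:=\sqrt{w_l/m}\in[0,1]\), one obtains
\begin{align*}
\max_{X(s)}f&\geq m\,|\{l:w_l=1\}|,\\
\osc(f,X(s))&\leq6m^{3/2}\textstyle\sum_lU_l .
\end{align*}

Let \(\mathcal E_1\) be the event \(|\{l:w_l=1\}|\geq m/4\). By
Hoeffding's inequality, it fails under \(\E_{\tau,1}\) with probability
at most \(e^{-m/8}\leq2^{-\nu}\). Let \(\mathcal E_0\) be the event
\(\sum_lU_l\leq50\nu\). Under \(\E_{\tau,0}\), \eqref{eq:moments}
bounds the mean of \(\sum_lU_l\) by \(24\nu\). The inequality
\(e^U\leq1+(e-1)U\) on \([0,1]\), independence, and Markov's inequality
then show that \(\mathcal E_0\) fails with probability at most
\(e^{24(e-1)\nu-50\nu}\leq2^{-\nu}\).

Suppose that \eqref{eq:output} fails for every \(S\). By
\eqref{eq:outconst}, \(\sigma(g)\leq m^2/8\) on \(\mathcal E_0\),
whereas \(\sigma(g)\geq m^2/4\) on \(\mathcal E_1\). The assumptions on
\(\sigma\) imply
\[
\min_{\mathcal E_1}g-\max_{\mathcal E_0}g
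\geq\frac{m^2}{8\Lambda}\geq\frac1\Lambda .
\]
Since \(|g|\leq1\), it follows that
\(\Delta_\tau(g)\geq1/\Lambda-4\cdot2^{-\nu}\geq7/(8\Lambda)\). This
contradicts \eqref{eq:blind}.
\end{IEEEproof}

Every valid lower bound on \(X_S\) is at most \(f(0)=0\). Hence
\eqref{eq:output} also bounds the width of the enclosure from below.

\subsection{Boxes Away From the Operating Point}

The preceding lower bounds remain true when all boxes are admitted. The
upper bound does not extend to this case, whatever measurable basis is
used. The reason is that averaging over a sphere smooths a kernel, as
is known for isotropic positive definite functions \cite{Ziegel2014}.

\begin{theorem}
\label{thm:allboxes}
Let \(n\geq5\), and let \(\phi\) be a basis of any finite size that is
Borel measurable in the box endpoints. For every \(\gamma\geq1\), there
is a unit vector \(\theta\in\R^4\) such that
\(f_\theta(x):=x_5\sum_{j=1}^4\theta_jx_j\) has no valid pair on
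\(\mathcal B\) satisfying \(g(X)\leq\gamma\osc(f_\theta,X)\) for all
\(X\in\mathcal B\).
\end{theorem}

\begin{IEEEproof}
Let \(\mathbb S^3\subset\R^4\) be the unit sphere with uniform
probability measure \(dv\). Restrict the basis to the boxes
\(\{v\}\times[-1,1]\times\{0\}^{n-5}\), \(v\in\mathbb S^3\). Let
\(e_1,\ldots,e_q\) be an orthonormal basis of its span in
\(L^2(\mathbb S^3)\). If the claim fails, then for every unit vector
\(\theta\) the span contains \(g_\theta\) with
\[
2|\theta^\top v|\leq g_\theta(v)\leq2\gamma|\theta^\top v| .
\]
The variable \(t=\theta^\top v\) has density
\(\varrho(t)=\frac2\pi\sqrt{1-t^2}\). Let \(\chi_a\) be the uniform
density on \([-a,a]\). For \(0<\delta\leq1/2\), define
\[
(\mathcal K_\delta e)(\theta):=\frac1\delta\int
\frac{\chi_\delta-\chi_{\delta/(2\gamma)}}{\varrho}(\theta^\top v)
\,e(v)\,dv .
\]
Use the lower bound on \(g_\theta\) in the term with \(\chi_\delta\),
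and the upper bound in the other term. This gives
\((\mathcal K_\delta g_\theta)(\theta)\geq1-\frac12\). The \(L^2\) norm
of \(g_\theta\) is at most \(2\gamma\), so the Cauchy--Schwarz
inequality gives
\(\sum_i(\mathcal K_\delta e_i)(\theta)^2\geq1/(16\gamma^2)\) for every
\(\theta\). Integration over \(\theta\) yields
\begin{equation}
\sum_{i=1}^q\|\mathcal K_\delta e_i\|_{L^2}^2\geq\frac1{16\gamma^2}.
\label{eq:sphere}
\end{equation}

By the Funk--Hecke formula \cite{Atkinson2012}, \(\mathcal K_\delta\)
acts on spherical harmonics of degree \(j\) as multiplication by
\[
\frac1\delta\int(\chi_\delta-\chi_{\delta/(2\gamma)})(t)P_j(t)\,dt,
\]
where \(P_j(\cos\vartheta)=\sin((j+1)\vartheta)/((j+1)\sin\vartheta)\).
Differentiation gives \(|P_j'|\leq3\) on \([-1/2,1/2]\) for all \(j\).
Subtracting \(P_j(0)\) in the integral shows that all multipliers have
absolute value at most \(3\). For fixed \(j\), the multiplier is
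\(O(\delta)\), because both densities are even. By dominated
convergence, \(\|\mathcal K_\delta e\|_{L^2}\to0\) as \(\delta\to0\)
for every \(e\in L^2(\mathbb S^3)\). This contradicts
\eqref{eq:sphere}.
\end{IEEEproof}

\section{Distributed Observer Example}
\label{sec:example}

\subsection{Example Setup}

Consider \eqref{eq:plant} with state
\(\col\{\xi,\zeta\}\in\R^n\times\R\), zero initial condition, and
\begin{equation}
\dot\xi=-\xi+d,\qquad\dot\zeta=-\zeta+f(\xi),\qquad y_i=\zeta,
\label{eq:example}
\end{equation}
where \(-\bar d(t)\leq d(t)\leq\bar d(t)\) and
\(\bar d(t)\in\{0,1\}^n\) is known. The nodes communicate over a fixed
directed graph with weights \(a_{ij}\geq0\) and Laplacian
\(\mathcal L\). In the original coordinates, with injection gain
\(\ell_i\geq0\) in the \(\zeta\)-equation and coupling gain
\(\kappa\geq0\), the upper observer of \cite[Sec.~III-A]{Vu2026} is
\begin{align*}
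\dot{\bar\xi}_i&=-\bar\xi_i+\bar d
+\kappa\textstyle\sum_ja_{ij}(\bar\xi_j-\bar\xi_i),\\
\dot{\bar\zeta}_i&=-\bar\zeta_i+\bar f_i+\ell_i(y_i-\bar\zeta_i)
+\kappa\textstyle\sum_ja_{ij}(\bar\zeta_j-\bar\zeta_i).
\end{align*}
The lower observer uses \(-\bar d\) and \(\underline f_i\), and all
observer states start at zero. The network error matrix is Hurwitz and
Metzler. The matching condition of \cite{Vu2026} also holds, since
\(f\) enters the measured coordinate.

\begin{assumption}
\label{ass:basis}
Node \(i\) has a continuous basis \(\phi_i\) of size \(p_i\), evaluated
on its \(\xi\)-interval, and uses
\(\bar f_i=\bar W_i(t)^\top\phi_i\) and
\(\underline f_i=\underline W_i(t)^\top\phi_i\).
\end{assumption}

\begin{assumption}
\label{ass:weights}
At each node, the weights are continuous in time and converge to a pair
that is valid for \(f\) on all the boxes \([-\bar d(t),\bar d(t)]\),
\(t\geq0\).
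\end{assumption}

Assumption~\ref{ass:weights} describes successful learning. It holds,
in particular, when the weights converge to ideal weights valid on
\(\mathcal B\). Let \(\omega_i:=\bar\zeta_i-\underline\zeta_i\), which
is the width of the acceptance band when node \(i\) tests \(y_i\) for
faults. Let \(\omega_i^\circ\) be the width of the same observer when
\(\bar f_i\) and \(\underline f_i\) are replaced by the exact extrema
of \(f\) on the \(\xi\)-interval.

Define
\(H:=I_N+\operatorname{diag}\{\ell_1,\ldots,\ell_N\}+\kappa\mathcal L\).
This matrix has nonpositive off-diagonal entries and positive row sums.
Hence \(-H\) is Hurwitz, \(H^{-1}\geq0\), and
\(h:=H^{-1}\mathbf 1_N>0\).

\subsection{Resulting Interval Widths}

\begin{theorem}
\label{thm:observer}
Suppose that Assumption~\ref{ass:basis} holds and that \(\gamma\)
satisfies \eqref{eq:gamma} with \(p:=\sum_ip_i\). There are a
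polynomial \(f\) of degree \(k\) and a piecewise constant \(\bar d\)
with at most \(p+1\) values, both depending only on \(k\) and the
bases, with the following property. For every graph, all gains
\(\ell_i,\kappa\geq0\), and all weight trajectories satisfying
Assumption~\ref{ass:weights},
\[
\limsup_{t\to\infty}
\bigl(\omega_i(t)-\gamma\,\omega_i^\circ(t)\bigr)>c_knh_i,
\qquad i\in[N].
\]
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} to \(\col\{\phi_1,\ldots,\phi_N\}\) to
obtain \(f\) and \(\mathcal S\). Let \(\bar d\) cycle through the
indicator vectors of the sets in \(\mathcal S\), with the \(q\)th stage
lasting \(q\) time units. All nodes have the same \(\xi\)-interval
\(X(t)=[-r(t),r(t)]\), where \(\dot r=-r+\bar d\) and \(r(0)=0\).
Subtracting the lower from the upper observer gives
\begin{align*}
\dot\omega&=-H\omega+\col_j\{\bar f_j-\underline f_j\},\\
\dot\omega^\circ&=-H\omega^\circ+\osc(f,X(t))\mathbf 1_N .
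\end{align*}

Let \(g_j\) be the width of the limiting pair at node \(j\). Fix
\(S\in\mathcal S\), and let \(t_1<t_2<\cdots\) be the end times of the
stages that use \(S\). For every fixed \(t'\geq0\), one has
\(X(t_q-t')\to X_S\) as \(q\to\infty\). The inputs of both equations
are bounded. Variation of constants, continuity of the bases, and
dominated convergence therefore give
\begin{align*}
\omega_i(t_q)&\to h_iG_i(X_S),\\
\omega_i^\circ(t_q)&\to h_i\osc(f,X_S),
\end{align*}
where \(G_i:=h_i^{-1}\sum_j(H^{-1})_{ij}g_j\).

The function \(G_i\) is a convex combination of the \(g_j\). It
therefore lies in the span of the stacked basis and satisfies
\(G_i(X_S)\geq\osc(f,X_S)\) for all \(S\in\mathcal S\). By
Theorem~\ref{thm:lower}, \(G_i(X_S)>\gamma\osc(f,X_S)+c_kn\) for some
\(S\in\mathcal S\). Taking the limit along the stages that use this
\(S\) proves the claim.
\end{IEEEproof}

\begin{remark}
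Both assumptions restrict the scope of Theorem~\ref{thm:observer}.
Weights that are recomputed for each current box can be exact with one
constant neuron, so some restriction on their variation is necessary.
Neurons that also read the \(\zeta\)-interval make the limiting width
nonlinear in the weights and are not covered. For such neurons,
Theorem~\ref{thm:lower} still bounds the model width on the boxes
\(X_S\times\{0\}\).
\end{remark}

\section{Conclusion}

For polynomials of fixed degree and boxes containing the origin, this
paper showed that a fixed-basis model linear in its weights improves
the worst case of termwise interval arithmetic by a factor of at most
\(O(\log^{k-1}(np))\). Under Assumptions~\ref{ass:basis}
and~\ref{ass:weights}, diffusive coupling among observer nodes does not
remove the loss. The constants were not optimized, so the lower bounds
on \(\gamma_k(n,p)\) describe growth with dimension and give no
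information for small plants. The logarithmic gap in
\eqref{eq:twosided} and the optimality of the exponent \(1/4\) in
Theorem~\ref{thm:output} remain open. The results do not cover
trainable nonpolynomial hidden layers, or envelopes formed as minima
over several models or stored samples, such as those in
\cite{Khajenejad2020}.

\end{document}
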